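# A SHORT CONVERGENCE PROOF FOR URYAS'EV'S STEP CONTROL IN SMOOTH CONVEX STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Uryas'ev [1] proposed a normalized stochastic gradient method whose step is governed by the scalar product of successive gradient estimates. He considered a smooth convex function with a minimum, bounded and possibly biased estimates, and sufficiently slow adjustment of the step. His theorem says that, with probability 1, the gradient at every limit point obeys an explicit bound. Adjusting the step from successive observations goes back to Kesten [2], and other rules of this kind are studied in [3-6]. We know of no other proof of the theorem of [1].

We give a short proof of that theorem, with the same bound. Its first half, the summability of the steps, is Uryas'ev's estimate, derived here in two displayed formulas. The main change is in the second half, which locates the limit. At that stage [1] separates out a sum of dependent fluctuations, estimates its second moment on the scale $s^{2/3}$, and argues by contradiction along trajectories. For a related one-dimensional rule, Plakhov and Cruz [4, Lemma 2] use auxiliary localized processes and sums of independent variables.

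Here the second half is a single weighted expectation. No fluctuation sum is estimated, and no law of large numbers or martingale theorem is used. The passage to the limit needs only bounded convergence.

## PRELIMINARY REMARKS

We first describe the idea informally. Let $y_s$ be the increment of the logarithm of the step $\rho_s$. We average $y_s$ with two different weights.

With the weight $\rho_s$, convexity bounds the mean increment by the decrease of the objective, less a multiple of the mean step. Hence the steps are summable and the iterates converge.

The second weight is the amount $w$ by which the gradient norm at the limit exceeds the asserted bound. It does not depend on $s$, so the sum of the $wy_s$ telescopes, and its mean is bounded above. Yet the mean of each late term is at least about a fixed multiple of the mean of $w^2$. This forces $w=0$.

Although $w$ depends on the whole trajectory, it is the limit of the same excess evaluated at the current point. We may therefore condition on that point. This approximation is the standard device by which bounded martingale differences are shown to tend weakly to zero.

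Below, $M$ denotes expectation and $t_+=\max(t,0)$. For a vector $v\ne0$ we write $v_H=v/\|v\|$, and $0_H=0$.

## CONVERGENCE PROOF

Let $f:R^n\to R$ be convex, continuously differentiable, and bounded below. Fix $x^0\in R^n$, $\rho_0>0$, $a>1$, and $\Delta>0$. For $s\ge0$ put

$$x^{s+1}=x^s-\rho_s\xi^s_H, \tag{1}$$

$$\rho_{s+1}=\rho_s\,a^{y_s},\qquad y_s=(\xi^{s+1},\xi^s_H)-\Delta . \tag{2}$$

The random vectors $\xi^s$ are assumed to satisfy three conditions almost surely for $s\ge1$. In them $b_1(x)$, $b_2(x)$ are Borel vector functions, and $\alpha,C>0$ and $b_1,b_2,\beta\ge0$ are constants.

a)

$$\begin{aligned}
\xi^s&=\nabla f(x^s)+b_1(x^s)+\eta_1^s, & \|b_1(x)\|&\le b_1, & M(\eta_1^s\mid x^{s-1},x^s)&=0,\\
\xi^s_H&=\alpha(\nabla f(x^s))_H+b_2(x^s)+\eta_2^s, & \|b_2(x)\|&\le b_2, & M(\eta_2^s\mid x^s)&=0;
\end{aligned} \tag{3}$$

b)

$$M\big((b_1(x^{s+1}),\eta_2^s)\mid x^s\big)\ge-\beta; \tag{4}$$

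c)

$$\|\xi^s\|\le C. \tag{5}$$

These are the hypotheses used in [1], or weaker ones. The argument there uses a minimum point of $f$, whereas a lower bound suffices here. Condition (4) follows from the two-sided bound imposed there. The centering of $\eta_1^s$ is displayed in [1] with $x^s$ alone, but is applied in its proof conditionally on two successive points, as in (3). We also correct two misprints in the English text: "complex" stands for "convex", and $\Delta$ belongs in the exponent of (2), as the calculations in [1] show.

**THEOREM.** *Let $f$ be as above, let (3)-(5) hold, and suppose that*

$$\ln a\cdot(C+\Delta)^2<\Delta-b_1. \tag{6}$$

*Then with probability 1 the sequence $\{x^s\}$ defined by (1) and (2) converges to a point of $X^*=\{x:\|\nabla f(x)\|\le r\}$, where*

$$r=\frac{b_1b_2+\alpha b_1+(b_1+C)b_2+\Delta+\beta}{\alpha}. \tag{7}$$

The further hypothesis $\ln a\cdot(C-\Delta)\le1$ of [1] is omitted, since (6) already gives $\ln a\cdot(C+\Delta)<1$.

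Write $\lambda=\ln a$, $g_s=\nabla f(x^s)$, and $c=\Delta-b_1-\lambda(C+\Delta)^2>0$. By (5), $|y_s|\le C+\Delta$. Thus $\rho_s$ and $x^s$ are bounded random variables for each fixed $s$, and all the expectations below exist.

**LEMMA.** *Under the hypotheses of the theorem,*

$$\sum_{s=0}^\infty M\rho_s\le K:=\frac{\rho_0/\lambda+f(x^0)-\inf f}{c}.$$

**Proof.** Since $\rho_s\xi_H^s=x^s-x^{s+1}$, condition (3) and the convexity of $f$ give

$$M\big[\rho_s(\xi^{s+1},\xi^s_H)\big]=M\big(g_{s+1}+b_1(x^{s+1}),\,x^s-x^{s+1}\big)\le M\big[f(x^s)-f(x^{s+1})\big]+b_1M\rho_s. \tag{8}$$

Apply the inequality $e^t\le1+t+t^2$, valid for $|t|\le1$, with $t=\lambda y_s$. By (2) and (8),

$$\frac{M\rho_{s+1}-M\rho_s}{\lambda}\le M[\rho_sy_s]+\lambda(C+\Delta)^2M\rho_s\le M\big[f(x^s)-f(x^{s+1})\big]-cM\rho_s .$$

Summing over $s$ proves the lemma. ∎

**Consequence.** With probability 1, $\sum\|x^{s+1}-x^s\|\le\sum\rho_s<\infty$, so $x^s$ converges to a random point $x^\infty$.

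**Proof of the theorem.** Taking the conditional mean in the first line of (3) and using (5), we get $\|g_s\|\le C+b_1$ for $s\ge1$. Put

$$w_s=(\|g_s\|-r)_+,\qquad w=(\|\nabla f(x^\infty)\|-r)_+ .$$

Since $\nabla f$ is continuous, $w_s\to w$ and $g_{s+1}-g_s\to0$ with probability 1, and both sequences are uniformly bounded. We have to show that $Mw^2=0$.

For $s\ge1$ write

$$y_s+\Delta=(g_{s+1}-g_s,\xi^s_H)+(g_s,\xi^s_H)+(b_1(x^{s+1}),\xi^s_H)+(\eta_1^{s+1},\xi^s_H).$$

The first term is at least $-\|g_{s+1}-g_s\|$. Given $x^s$, the conditional means of the other three are:

- at least $\alpha\|g_s\|-(C+b_1)b_2$, by the second line of (3);
- at least $-b_1(\alpha+b_2)-\beta$, by the same line and (4);
- zero, since $\xi^s_H=(x^s-x^{s+1})_H$ is a function of $x^s$ and $x^{s+1}$.

By the definition of $r$, this gives

$$M\big(y_s+\|g_{s+1}-g_s\|\ \big|\ x^s\big)\ge\alpha(\|g_s\|-r). \tag{9}$$

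Multiply (9) by $w_s$, which is a nonnegative function of $x^s$, and take expectations. Replacing $w_sy_s$ by $wy_s$, we obtain

$$M[wy_s]\ge\alpha Mw_s^2-M\big[w_s\|g_{s+1}-g_s\|\big]-(C+\Delta)M|w-w_s|. \tag{10}$$

By bounded convergence, the right side tends to $\alpha Mw^2$.

On the other hand, (2), the inequality $\ln t\le t$, and the lemma show that for every $N$

$$\sum_{s=0}^{N-1}M[wy_s]=\frac1\lambda M\Big[w\ln\frac{\rho_N}{\rho_0}\Big]\le\frac{(C+b_1)M\rho_N}{\lambda\rho_0}\le\frac{(C+b_1)K}{\lambda\rho_0}.$$

A series whose partial sums are bounded above cannot have terms with a positive lower limit. Hence $Mw^2=0$, that is, $x^\infty\in X^*$ with probability 1. ∎

## SOME PRACTICAL REMARKS

The following remarks are not needed for the theorem. Its hypotheses remain in force except where a change is stated.

**Continuous bias.** It is remarked in [1] that (4) is unnecessary when $b_1(x)$ is continuous. Our proof gives this with $\beta=0$. Indeed, $(b_1(x^s),\eta_2^s)$ has mean zero given $x^s$. The difference $(b_1(x^{s+1})-b_1(x^s),\eta_2^s)$ is uniformly bounded and tends to zero almost surely, so it adds only a vanishing term to (10).

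**Choice of $a$.** Condition (6) can be relaxed to $C^2\ln a<2(\Delta-b_1)$, which more than doubles the admissible range of $\ln a$. Put $t=\lambda C$. On $|z|\le C$ the function $a^z$ lies below its chord $\cosh t+(z/C)\sinh t$. Hence (8) gives

$$M\rho_{s+1}\le qM\rho_s+\frac{a^{-\Delta}\sinh t}{C}\,M\big[f(x^s)-f(x^{s+1})\big],\qquad q=a^{-\Delta}\Big(\cosh t+\frac{b_1}{C}\sinh t\Big).$$

Since $\cosh t\le e^{t^2/2}$ and $\tanh t\le t$, we have $q\le\exp\{\lambda(\lambda C^2/2+b_1-\Delta)\}<1$. Summation again yields $\sum M\rho_s<\infty$, which is the only use the proof of the theorem makes of (6).

**Halting.** Under (6), the lemma shows that the mean number of indices with $\rho_s\ge\varepsilon$ is at most $K/\varepsilon$. The stopping test $\rho_s<\varepsilon$ suggested in [1] is therefore met after at most $K/\varepsilon$ iterations on average. The bound (7) concerns the limit of the process, and we make no claim about the gradient at the stopping point.

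## LITERATURE CITED

1. S. P. Uryas'ev, "Step control for direct stochastic-programming methods," Kibernetika, No. 6, 85-87, 94 (1980); English translation: Cybernetics, 16, No. 6, 886-890 (1980).
2. H. Kesten, "Accelerated stochastic approximation," Ann. Math. Statist., 29, 41-59 (1958).
3. F. Mirzoakhmedov and S. P. Uryas'ev, "Adaptive step adjustment for a stochastic optimization algorithm," USSR Comput. Math. Math. Phys., 23, No. 6, 20-27 (1983).
4. A. Plakhov and P. Cruz, "A stochastic approximation algorithm with multiplicative step size adaptation," arXiv:math/0503434 (2005).
5. A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, and F. Wood, "Online learning rate adaptation with hypergradient descent," arXiv:1703.04782 (2017).
6. W. Zhang, W. Gao, Y. Ye, and M. Udell, "Stochastic gradient methods with online scaling," arXiv:2609.11751 (2026).
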